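\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\hp}{\widehat p}
\newcommand{\hq}{\widehat q}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}

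\title{Total Variation Distance Estimation from\\ Sampled-Token Log-Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Price, Tian, Xun, and Zhu estimate the total variation (TV) distance between two length-$n$ autoregressive models to error $\eps$ with $O(\frac{n}{\eps^2})$ logit queries, and their bound degrades gradually when the logits have relative variance $\sigma^2$. These rates require asking a model for the probability of tokens that it did not sample. We determine the cost of giving this up, when a query returns only one sampled token and its probability. Let $K$ be the maximum support size of a next-token distribution.
\begin{itemize}
\item With \emph{exact} probabilities and $K \ge n^{\Omega(1)}$, the query complexity is $\Theta(\frac{n\sqrt K\log n}{\eps^2})$, including the logarithm. The lower bound holds even if each query also lists the $\Omega(K)$ most likely tokens with their probabilities.
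\item With \emph{noisy} probabilities, the complexity jumps twice. It is unchanged while $n\sigma^2 \ll \eps^2$. It is $\widetilde\Theta(\frac{n\sqrt K + n^2\sigma^2K}{\eps^2})$ for $\eps^2 \ll n\sigma^2 \ll \eps$. For $n\sigma^2 \gg \eps$ and $\frac1K \le \eps \ll \frac{1}{\log K}$, it is $\tOm(\frac{nK}{\eps^2})$, which is their lower bound for queries that return no probabilities at all.
\end{itemize}
\end{abstract}

\section{Introduction}

Two providers that serve the same large language model (LLM) need not sample from the same distribution. Price, Tian, Xun, and Zhu~\cite{PTXZ26} recently studied how many queries it takes to measure the difference. Given two distributions $\pi,\mu$ over length-$n$ token sequences, each of which can be queried at any prefix, the task is to estimate $\TV(\pi,\mu)$ to additive error $\eps$. If a query returns the whole next-token distribution, they show that the complexity is $\Theta(\frac n{\eps^2})$. If it returns an unbiased version with relative variance $\sigma^2$, then $\tO(\frac{n+n^2\sigma^2}{\eps^2})$ queries suffice. If it returns only a sampled token, they place the complexity between $\tOm(\frac{nK}{\eps^2})$ and $\tO(\frac{n^2K}{\eps^2})$, where $K$ bounds the next-token support size.

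The two $K$-free bounds depend on taking a sequence generated by one model and asking the other for its probability. The case study in~\cite{PTXZ26} shows how delicate this step is. The engines' own scoring interfaces disagreed with what the engines generated, and faithful values were obtained by inserting a logit processor into the decoding loop. An outside auditor cannot do this. A generation endpoint typically reports the log-probability of the token it sampled, perhaps with a short list of the most likely alternatives. Unless sampling is truncated to that list, most of the next-token distribution stays hidden.

In this paper we ask how much of the advantage of logit access survives under this interface. We call a token returned together with its probability a \emph{scored sample}.

\subsection{Our results}

Scored samples are formalized in Definition~\ref{def:scored}. In the informal statements below, the success probability is $\frac9{10}$, the parameters $n$, $K$, $\frac1\eps$ exceed a universal constant, and $n \ge C\log_K\frac1\eps$.

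\paragraph{Exact scores.} Our first result determines the query complexity when the reported probabilities are exact.

\begin{theorem}[Informal, cf.\ Theorems~\ref{thm:upper},~\ref{thm:lower}]\label{thm:intro-exact}
Estimating $\TV(\pi,\mu)$ to error $\eps$ requires $\Omega(\frac{n\sqrt K}{\eps^2}\log\min(n,K))$ exact scored samples, and $O(\frac{n\sqrt K}{\eps^2}\log n)$ suffice.
\end{theorem}

The bounds match up to a constant when $K\ge n^{\Omega(1)}$, and they also match in their dependence on the failure probability. In this regime, losing the ability to score a chosen token costs a factor $\Theta(\sqrt K\log n)$. In the other direction, one extra number per sample improves the sampling upper bound of~\cite{PTXZ26} by a factor of about $n\sqrt K$, and goes below their sampling lower bound.

We learn both probabilities of a token only when both models return it, and such a collision takes about $\sqrt K$ queries. However, a collision between next-token distributions $p$ and $q$ is distributed proportionally to $p(a)q(a)$, with an unknown normalizing constant. Importance weights correct for this, but their variance compounds over $n$ positions. Making it $O(\frac1n)$ per position by averaging costs about $\sqrt{nK}$ queries per position. We instead arrange all pairs of answers in a grid, and allocate the area of the grid to the collisions by a dyadic matching. The collision that receives the corner cell then has almost exactly the desired law, and it is usually found after reading only a small part of the grid.

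The lower bound shows that the dyadic scales in this procedure are unavoidable. A constant distance can be spread over about $2^j$ positions of a sequence, with a discrepancy of $2^{-j}$ at each. Detecting one such position takes about $2^j\sqrt K$ queries, so each scale $j$ costs $n\sqrt K$ in total. We prove that no adaptive algorithm can share this cost between scales, or between the $\frac1{\eps^2}$ independent observations that it needs.

\paragraph{Noisy scores.} Next we let each query sample from, and report the probability under, a fresh noisy next-token distribution, using the noise model of~\cite{PTXZ26}.

\begin{theorem}[Informal, cf.\ Theorems~\ref{thm:noisy-upper},~\ref{thm:noisy-lower}]\label{thm:intro-noisy}
Consider scored samples with relative variance $\sigma^2$.
\begin{enumerate}
\item If $n\sigma^2\le\frac{\eps^2}9$, both bounds of Theorem~\ref{thm:intro-exact} continue to hold.
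\item If $C\eps^2\log^2K\le n\sigma^2\le\frac\eps{48}$, the query complexity is $\widetilde\Theta(\frac{n\sqrt K+n^2\sigma^2K}{\eps^2})$.
\item If $n\sigma^2\ge C\eps\log K$ and $\frac1K\le\eps\le\frac1{C\log K}$, then $\Omega(\frac{nK}{\eps^2\log K})$ queries are required.
\end{enumerate}
\end{theorem}

Thus the smooth interpolation of~\cite{PTXZ26} between logit and sample access has no analogue for scored samples. For example, take $\eps=K^{-1/8}$. Multiplying $\sigma^2$ by a polylogarithmic factor raises the complexity from $\tO(nK^{3/4})$ to $\tOm(nK)$ at the first threshold, and from $\tO(nK^{9/8})$ to $\tOm(nK^{5/4})$ at the second.

The jumps have different causes. Past the first threshold, scores must be denoised. This requires seeing the same token many times, which the birthday paradox does not provide. Past the second, the distance can be hidden in how often tokens are dropped from the support, as happens at a top-$k$ boundary. A dropped token is never sampled, so its zero score is never reported. Table~\ref{tab:summary} summarizes the bounds. We do not have a matching upper bound in the third regime.

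\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcccc}
\toprule
\textbf{Noise level}&\textbf{Prior upper}&\textbf{Our upper}&\textbf{Prior lower}&\textbf{Our lower}\\
\midrule
$n\sigma^2\ll\eps^2$ & $n^2K$ & $n\sqrt K$ & $n$ & $n\sqrt K$\\
$\eps^2\ll n\sigma^2\ll\eps$ & $n^2K$ & $n\sqrt K+n^2\sigma^2K$ & $n$ & $n\sqrt K+n^2\sigma^2K$\\
$n\sigma^2\gg\eps$ & $n^2K$ & -- & $n+n\min(\sigma^2,K)$ & $nK$\\
\bottomrule
\end{tabular}
\caption{Query bounds for scored samples, multiplied by $\eps^2$ and without logarithmic factors. The precise ranges are in Theorem~\ref{thm:intro-noisy}. Prior bounds are those inherited from the weaker and stronger oracles of~\cite{PTXZ26}.}
\label{tab:summary}
\end{table}

\subsection{Related work}

\textbf{TV estimation with probability access.}
The closest works are~\cite{PTXZ26} and that of Onak and Sun~\cite{OS18}. From the former we take the problem, the noise model, the use of multilevel Monte Carlo~\cite{Gil08} for denoising, and two devices for lower bounds: independent blocks and the rare-escape embedding. The latter introduced \emph{probability-revealing samples}, which are the case $n=1$ of our exact model. They estimate the distance between two unknown distributions with a square-root dependence on the support size, and their algorithms tolerate small multiplicative errors. Our use of weighted collisions follows their work. Applied to whole sequences, their bound scales as $K^{n/2}$. A birthday lower bound combined with the rare-escape embedding gives $\Omega(n\sqrt K)$ at constant accuracy; the new content of our first lower bound is its product with $\frac1{\eps^2}$ and with the logarithm. Estimators with arbitrary probability queries go back to~\cite{CR14}, and estimators from plain prefix samples appear in~\cite{KMP25,Ada25}.

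\textbf{Restricted LLM interfaces.}
Tests for whether an API has changed are developed in~\cite{GLG25,CLL+26}. The information left by top-$k$ censoring is studied in~\cite{NZW+26}, and~\cite{Reg26} compares generator interfaces for post-training. These works address different tasks from ours.

\textbf{Techniques.}
Our matching is a fractional version of the dyadic scheme of Holroyd, Pemantle, Peres, and Schramm~\cite[Theorem 1(ii)]{HPPS09}. Holroyd and Peres~\cite{HP05} showed that following the origin under a balanced allocation selects an unbiased point of a point process. Similar constructions drive Bernoulli factories~\cite{NP05,LKPR11}, and removing a bias by a rare expensive correction is standard~\cite{RG15}. Adaptive lower bounds for mixtures of coins, in the spirit of Section~\ref{ssec:lower}, were proved by Lee and Valiant~\cite{LV21}. Section~\ref{ssec:noisy-lower} uses moment matching as in~\cite{CL11,JHW18}.

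\section{Preliminaries}

\subsection{Notation}

Logarithms are natural unless a base is shown, $(x)_+:=\max(x,0)$, and $C,c_0,c_1$ denote positive universal constants. A tilde hides factors polylogarithmic in $n$, $K$, and $\frac1\eps$. We write $\KL$ and $\chi^2$ for the usual divergences, and
\[
\TD(P,Q):=\sum_x\frac{(P(x)-Q(x))^2}{P(x)+Q(x)}
\]
for the triangular discrimination. As an $f$-divergence, $\TD$ is jointly convex and obeys data processing.

Throughout, $\pi$ and $\mu$ are distributions on $\Sigma^n$, where $\Sigma$ is finite and $n\ge2$. For a prefix $s$, the next-token distributions $\pi_s,\mu_s$ have support size at most $K$. We write $\omega(x):=\min(\pi(x),\mu(x))$, so that $\sum_x\omega(x)=1-\TV(\pi,\mu)$.

\subsection{Oracle definitions}

\begin{definition}[Scored sampler oracle]\label{def:scored}
A scored sampler for $\pi$ with relative variance $\sigma^2$ associates with each prefix $s$ a random distribution $\hp_s$ on $\Sigma$ such that
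\[
\E[\hp_s]=\pi_s,\qquad \E[\chi^2(\hp_s\|\pi_s)]\le\sigma^2 .
\]
On query $s$, it draws a fresh independent copy of $\hp_s$, draws $a\sim\hp_s$, and returns $(a,\hp_s(a))$. We call $\hp_s(a)$ the score, and call the oracle exact if $\sigma=0$.
\end{definition}

The noisy prefix distribution oracle of~\cite{PTXZ26} returns all of $\hp_s$, and their prefix sampler returns only $a$. As in their paper, a query at a prefix of probability zero may return a special symbol. Our algorithms make no such queries, and our lower bounds allow them.

\begin{problem}[TV estimation]\label{prob:tv}
Given $n,K,\sigma$, parameters $\eps,\delta\in(0,\frac12)$, and scored samplers for $\pi$ and $\mu$, output a number within $\eps$ of $\TV(\pi,\mu)$ with probability at least $1-\delta$. The cost is the worst-case total number of queries.
\end{problem}

We write $\hq_s$ for the analogue of $\hp_s$ under $\mu$. Drawing one independent $\hp_s$ at every prefix defines a random distribution $\hpi$ on $\Sigma^n$. We define $\hmu$ in the same way, independently of $\hpi$.

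\subsection{Basic facts}

\begin{lemma}\label{lem:td}
For distributions $P,Q$ and $\rho\in(0,\frac12]$,
\[
\TD(P,Q)\le2\KL(P\|Q),\qquad \KL\bigl(P\,\|\,(1-\rho)P+\rho Q\bigr)\le\rho\,\TD(P,Q).
\]
\end{lemma}
\begin{proof}
First, $\TD(P,Q)\le2\sum(\sqrt P-\sqrt Q)^2\le2\KL(P\|Q)$. For the second bound, use $\KL\le\chi^2$ and $(1-\rho)P+\rho Q\ge\rho(P+Q)$.
\end{proof}

\begin{lemma}[cf.\ {\cite[Lemma 6]{PTXZ26}}]\label{lem:chi}
We have $\E[\hpi]=\pi$. If $n\sigma^2\le1$, then $\E[\chi^2(\hpi\|\pi)]\le2n\sigma^2$. The same holds for $\mu$.
\end{lemma}
\begin{proof}
The $n$ factors of $\hpi(x)$ are independent, which gives the first claim. At each prefix, $\sum_a\E[\hp_s(a)^2]/\pi_s(a)\le1+\sigma^2$. Summing out the tokens from last to first gives $\sum_x\E[\hpi(x)^2]/\pi(x)\le(1+\sigma^2)^n\le1+2n\sigma^2$.
\end{proof}

\begin{lemma}\label{lem:mom}
Suppose that at most $q$ queries in expectation produce a random variable $Z$ with $\Var[Z]=O(1)$ and $|\E Z-\sum_x\omega(x)|\le\frac\eps2$. Then Problem~\ref{prob:tv} can be solved with $O(\frac q{\eps^2}\log\frac1\delta)$ queries.
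\end{lemma}
\begin{proof}
Average $N=O(\frac1{\eps^2})$ copies of $1-Z$, and abort after $10Nq$ queries. By the inequalities of Chebyshev and Markov, this succeeds with probability at least $\frac45$. Return the median of $O(\log\frac1\delta)$ runs.
\end{proof}

\section{TV Estimation via Exact Scored Samples}

Section~\ref{ssec:upper} gives our estimator, and Section~\ref{ssec:lower} gives the matching lower bound. We analyze the estimator for arbitrary $\sigma$, because Section~\ref{sec:noisy} reuses it.

\subsection{Collision estimator}\label{ssec:upper}

The estimator builds a sequence one token at a time. Fix a prefix $s$ of positive probability under both models, and write $\hp,\hq$ for independent copies of $\hp_s,\hq_s$. A \emph{record} is a triple $(a,y,z)$ consisting of a token and two positive scores. For a nonnegative function $f$ of records, let
\[
\langle f\rangle:=\E\sum_{a:\,\hp(a)\hq(a)>0}\sqrt{\hp(a)\hq(a)}\;f\bigl(a,\hp(a),\hq(a)\bigr),\qquad h:=1-\langle1\rangle\in[0,1].
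\]
Our goal is to produce a record and a weight $W\ge0$ such that $\E[Wf]=\langle f\rangle$ for all $f$, and $\E[W^2]\le1+O(\frac1n)$.

\textbf{The grid.} Let $T$ be a power of two. Let $(a_i,y_i)$ and $(b_j,z_j)$, for $0\le i,j<T$, be independent answers of the two oracles at $s$; the algorithm will draw them only as needed. The cell $e=(i,j)$ is a \emph{collision} if $a_i=b_j$. In that case its record is $(a_i,y_i,z_j)$, we write $f_e$ for the value of $f$ on this record, and we set
\[
v_e:=\frac1{\sqrt{y_iz_j}},\qquad w_e:=\frac{v_e}{\phi_e},\qquad\text{where }\ \phi(a,y,z):=\frac{(\sqrt y+\sqrt z)^2}{4\sqrt{yz}}\ge1 .
\]
Other cells have $v_e=w_e=0$ and contribute nothing to the sums below. By Definition~\ref{def:scored},
\begin{equation}\label{eq:cell}
\E[v_ef_e]=\langle f\rangle .
\end{equation}
Let $S_t:=\{0,\dots,t-1\}^2$, and let $\bar v_t,\bar w_t$ be the averages of $v_e,w_e$ over $S_t$.

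\begin{lemma}\label{lem:moments}
We have $\langle\phi\rangle\le1-\frac h2$ and $1-\frac{3h}2\le\E[w_e]\le\E[v_e]=1-h$. Moreover, $\Var[\bar v_t]$ and $\Var[\bar w_t]$ are at most $\frac K{t^2}+\frac{6h}t$.
\end{lemma}
\begin{proof}
First, $\langle\phi\rangle\le\frac14\E\sum_a(\sqrt{\hp(a)}+\sqrt{\hq(a)})^2=1-\frac h2$. Since $2-\phi\le\frac1\phi\le1$, the bounds on $\E[w_e]=\langle1/\phi\rangle$ follow.

Let $u$ be either $v$ or $w$. Let $u^{\rm row}$ and $u^{\rm col}$ be the conditional expectations of $u_e$ given its row answer and its column answer. Cells that share neither a row nor a column are independent, so
\[
\Var[\bar u_t]\le\frac{\E[u_e^2]}{t^2}+\frac{\Var[u^{\rm row}]+\Var[u^{\rm col}]}t .
\]
We have $\E[u_e^2]\le\E[v_e^2]=\E|\{a:\hp(a)\hq(a)>0\}|\le K$. For a row answer $(a,y)$,
\[
0\le u^{\rm row}\le v^{\rm row}=\frac{\E\sqrt{\hq(a)}}{\sqrt y}\le\sqrt{\frac{\mu_s(a)}y},
\]
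and hence $\E[(u^{\rm row})^2]\le\sum_a\mu_s(a)=1$. Therefore $\Var[u^{\rm row}]\le1-(\E u_e)^2\le2(1-\E u_e)\le3h$. Columns are symmetric.
\end{proof}

\textbf{The matching.} Split $S_T$ recursively into quadrants, and call the resulting squares \emph{dyadic}. Each cell $e$ starts with one unit of supply and $w_e$ units of demand. Working upward from the cells, each dyadic square pools what its quadrants left over and serves as much demand as it can.

Formally, a dyadic square $S$ has incoming supply $R_S$, incoming demands $D_S(e)$, leftover supply $r_S$, and leftover demands $d_S(e)$, for $e\in S$. If $S=\{e\}$, then $R_S=1$ and $D_S(e)=w_e$. Otherwise $R_S$ is the sum of $r_{S'}$ over the four quadrants $S'$ of $S$, and $D_S(e)=d_{S'}(e)$ for the quadrant containing $e$. With $D_S:=\sum_eD_S(e)$, we set
\[
r_S:=(R_S-D_S)_+,\qquad d_S(e):=D_S(e)\Bigl(1-\frac{R_S}{D_S}\Bigr)_+,
\]
where $d_S(e)=0$ if $D_S=0$. Serving demand preserves the difference between supply and demand, and it exhausts one of the two. By induction,
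\begin{equation}\label{eq:leftover}
r_S=\Bigl(|S|-\sum_{e\in S}w_e\Bigr)_+,\qquad\sum_{e\in S}d_S(e)=\Bigl(\sum_{e\in S}w_e-|S|\Bigr)_+ .
\end{equation}
All quantities attached to $S$ depend only on the rows and columns of $S$. The main branch of Algorithm~\ref{alg:step} follows the supply of the corner cell until it is used. The rare second branch accounts for demand that is never served.

\begin{algorithm}[h]
\caption{$\mathsf{CollisionStep}(s)$}\label{alg:step}
\begin{algorithmic}[1]
\State $\eta\gets\frac1{n+1}$, \ $T\gets$ the least power of two that is at least $12(n+1)\sqrt K$
\If{a fresh $\Bern(\eta)$ coin equals $0$}
  \For{$t=1,2,4,\dots,T$}
    \State Extend both lists of answers to length $t$, and set $S\gets S_t$
    \State Select $e\in S$ with probability $\frac{D_S(e)-d_S(e)}{R_S}$, and nothing with probability $\frac{r_S}{R_S}$
    \State \textbf{if} some $e$ was selected \textbf{then return} its record and $W=\frac{\phi_e}{1-\eta}$
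  \EndFor
\Else
  \State Draw $T$ answers from each oracle, and set $G\gets T^{-2}\sum_ed_{S_T}(e)\phi_e$
  \If{$G>0$}
    \State Select $e$ with probability proportional to $d_{S_T}(e)\phi_e$
    \State \Return its record and $W=\frac G\eta$
  \EndIf
\EndIf
\State \Return $W=0$
\end{algorithmic}
\end{algorithm}

The loop reaches a side length $t>1$ only if $r_{S_{t/2}}>0$, so it never divides by zero.

\begin{lemma}\label{lem:transport}
In the main branch of Algorithm~\ref{alg:step}, the probability that nothing is selected up to and including side length $t$ is $\E[(1-\bar w_t)_+]$. The expected value of $f$ on the selected record, counted as zero if there is none, is $T^{-2}\,\E\sum_e(w_e-d_{S_T}(e))f_e$.
\end{lemma}
\begin{proof}
The loop could be started at any cell $(i_0,j_0)$, climbing through the dyadic squares that contain it. Relabel the rows and columns by bitwise XOR with $i_0$ and $j_0$. This moves the starting cell to the corner, and it preserves the dyadic squares, their inclusions, and the law of the answers. Hence the joint law of the selected record and the stopping side length does not depend on the starting cell. We may therefore start at a uniformly random cell.

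Now condition on all the answers. By induction on the side length, the loop enters $S$ with probability $R_S/T^2$ and leaves it without a selection with probability $r_S/T^2$. Summing over squares of side $t$ and using~\eqref{eq:leftover} proves the first claim. The loop selects $e$ while in $S$ with probability $(D_S(e)-d_S(e))/T^2$. Over the squares containing $e$, these probabilities telescope to $(w_e-d_{S_T}(e))/T^2$, which proves the second.
\end{proof}

\begin{lemma}\label{lem:step}
The output of Algorithm~\ref{alg:step} satisfies $\E[Wf]=\langle f\rangle$ for every $f\ge0$, and $\E[W^2]\le1+\frac2n$. Its expected number of queries is $O\bigl(\sqrt K\log n+n\sqrt K\cdot\Pr[W=0]\bigr)$.
\end{lemma}
\begin{proof}
Write $d_e:=d_{S_T}(e)$. By Lemma~\ref{lem:transport}, the two branches contribute $T^{-2}\E\sum_e(w_e-d_e)\phi_ef_e$ and $T^{-2}\E\sum_ed_e\phi_ef_e$ to $\E[Wf]$. Their sum is $\langle f\rangle$ by~\eqref{eq:cell}.

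For the second moment, we claim that $G\le(\bar v_T-1)_+$. If $G>0$, then some demand is left over, so $\sum_e(w_e-d_e)=T^2$ by~\eqref{eq:leftover}. Since $\phi\ge1$,
\[
T^2G=\sum_ev_e-\sum_e(w_e-d_e)\phi_e\le T^2(\bar v_T-1).
\]
As $\E[\bar v_T]\le1$, it follows that $\E[G^2]\le\Var[\bar v_T]$. Using $\E[w_e\phi_e^2]=\langle\phi\rangle$, Lemma~\ref{lem:moments}, and the choice of $T$,
\[
\E[W^2]\le\frac{\langle\phi\rangle}{1-\eta}+\frac{\Var[\bar v_T]}\eta\le\Bigl(1+\frac1n\Bigr)\Bigl(1-\frac h2\Bigr)+\frac1{144(n+1)}+\frac h2\le1+\frac2n .
\]

The second branch contributes $2\eta T=O(\sqrt K)$ to the expected cost. In the main branch, moving from side length $t$ to $2t$ costs $2t$ queries, and it happens with probability
\[
\E[(1-\bar w_t)_+]\le\frac{3h}2+\frac{\sqrt K}t+\sqrt{\frac{6h}t}\le3h+\frac{2\sqrt K}t .
\]
The side lengths $t\le\sqrt K$ cost $O(\sqrt K)$ in total. By the last display, the remaining $O(\log n)$ side lengths cost $O(\sqrt K\log n+hT)$ in expectation. Finally, $\Pr[W=0]\ge(1-\eta)\E[1-\bar w_T]\ge\frac h2$.
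\end{proof}

\textbf{A full trajectory.} Starting from the empty prefix, run Algorithm~\ref{alg:step} and append the token it returns, $n$ times. If some step has weight zero, stop and set $Y:=0$. Otherwise let $X\in\Sigma^n$ be the resulting sequence, let $W_i,y_i,z_i$ be the weight and scores of step $i$, and set
\[
L_0:=\sum_{i=1}^n\log\frac{y_i}{z_i},\qquad Y:=e^{-|L_0|/2}\prod_{i=1}^nW_i .
\]

\begin{proposition}\label{prop:traj}
A trajectory uses $O(n\sqrt K\log n)$ queries in expectation, and $\E[Y^2]\le e^2$. For every nonnegative function $g$,
\begin{equation}\label{eq:traj}
\E[Y\,g(X,L_0)]=\E\sum_{x:\,\hpi(x)\hmu(x)>0}\min\bigl(\hpi(x),\hmu(x)\bigr)\,g\Bigl(x,\log\frac{\hpi(x)}{\hmu(x)}\Bigr).
\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:step} to each step, conditionally on the earlier ones. At most one step has weight zero, so the terms $\Pr[W=0]$ sum to at most $1$ in expectation. This gives the cost. Also $\E[Y^2]\le(1+\frac2n)^n\le e^2$.

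Fix $x$ and iterate the identity $\E[Wf]=\langle f\rangle$ along its prefixes. It shows that the law of the scores weighted by $\ind(X=x)\prod_iW_i$ equals the law of the factors of $\hpi(x)$ and $\hmu(x)$ weighted by $\sqrt{\hpi(x)\hmu(x)}$. Now~\eqref{eq:traj} follows from $\sqrt{yz}\,e^{-|\log(y/z)|/2}=\min(y,z)$.
\end{proof}

\begin{theorem}\label{thm:upper}
With exact scored samplers, Problem~\ref{prob:tv} can be solved with $O(\frac{n\sqrt K\log n}{\eps^2}\log\frac1\delta)$ queries.
\end{theorem}
\begin{proof}
When $\sigma=0$, equation~\eqref{eq:traj} gives $\E[Y]=\sum_x\omega(x)$. Apply Lemma~\ref{lem:mom} to $Y$.
\end{proof}

\subsection{Lower bound}\label{ssec:lower}

As in~\cite{PTXZ26}, the instance consists of many independent blocks, each hiding one $\Bern(p)$ coin. We show that a query carries only an $O(\frac1{n\sqrt K\log\min(n,K)})$ fraction of the information in one coin.

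\textbf{Hard instance construction.} Let $K\ge128$ and $n\ge16$. Let $k$ be the largest power of four with $2k\le K$, and set $\Sigma=[2k]$ and $n'=\lceil\frac n2\rceil$. Let $J:=\lfloor\log_2\min(\sqrt k,n')\rfloor-2\ge1$. For $j\in[J]$, define
\[
\gamma_j:=2^{-j-1}\le\frac14,\qquad m_j:=\frac{\sqrt k}{\gamma_j}\le\frac k2,\qquad\rho_j:=\frac1{n'\gamma_j}=\frac{m_j}{n'\sqrt k}\le\frac12 .
\]
A prefix $s$ has \emph{defect} $\gamma$ if $\pi_s=\Unif(P)$ and $\mu_s=\Unif(Q)$, where $(P,Q)$ is a uniformly random pair of $k$-subsets of $\Sigma$ with $|P\setminus Q|=\gamma k$. All scores at such a prefix equal $\frac1k$, so they carry no information.

We draw $(\pi,\mu)\sim\mathcal D_p$ as follows. Under both models the first $n-n'$ tokens are uniform, and they name a block $u$. Each block independently draws $X_u\sim\Bern(p)$. Its \emph{type} is $0$ if $X_u=0$, and is uniform on $[J]$ if $X_u=1$. Given the types, the prefixes of length at least $n-n'$ are independent. In a block of type $0$ they all have defect $0$. In a block of type $j\ge1$, each has defect $\gamma_j$ with probability $\rho_j$, and defect $0$ otherwise.

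Within a block, both models are uniform on $k^{n'}$ suffixes. For every type $j\ge1$, the expected number of common suffixes is $(k(1-\rho_j\gamma_j))^{n'}$. Hence $\TV(\pi,\mu)$ is an average of independent $[0,1]$-valued variables, one per block, each with mean
\begin{equation}\label{eq:tv-mean}
\alpha p,\qquad\text{where }\ \alpha:=1-\Bigl(1-\frac1{n'}\Bigr)^{n'}>\frac58 .
\end{equation}

We bound the information in one prefix, then in one block, and then in the whole instance. Below, a \emph{procedure} is any adaptive algorithm that draws a bounded number of samples from the conditionals $\pi_s,\mu_s$. Its transcript includes its internal randomness, so it suffices to prove each bound for deterministic procedures.

\begin{lemma}\label{lem:prefix}
Consider a procedure that queries a single prefix a random number $N$ of times. Let $\Pr_0$ and $\Pr_*$ be the laws of its transcript under defects $0$ and $\gamma_j$. Then
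\[
\TD(\Pr_0,\Pr_*)\le16\,\E_0\bigl[\min(1,N^2/m_j^2)\bigr].
\]
\end{lemma}
\begin{proof}
Write $\gamma=\gamma_j$ and $m=m_j$. Fix a history of $i<m\le\frac k2$ answers; it has positive probability under both defects. By symmetry, suppose that the next query is to $\Unif(P)$. Under either defect, the posterior of $(P,Q)$ is uniform over the pairs consistent with the history. There are three kinds of tokens.

A token already returned by $\Unif(P)$ has probability $\frac1k$ under both defects. Each of the $b\le i$ tokens returned only by $\Unif(Q)$ has probability $\frac1k$ under $\Pr_0$ and $\frac{1-\beta}k$ under $\Pr_*$, where $\beta$ is its posterior probability of lying outside $P$. The unseen tokens share the remaining probability equally, and this remainder is at least $\frac12$.

Given the history, $Q$, and $P\setminus Q$, the set $Q\setminus P$ is a uniform $\gamma k$-subset of those elements of $Q$ that $\Unif(P)$ has not returned. There are at least $\frac k2$ of these, so $\beta\le2\gamma\le\frac12$. Using $\KL\le\chi^2$, the divergence between the laws of the next answer is at most
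\[
b\cdot\frac{(\beta/k)^2}{1/(2k)}+\frac{(b\beta/k)^2}{1/2}\le\frac{3b\beta^2}k\le\frac{12i}{m^2}.
\]
Let $\Pr_0',\Pr_*'$ be the laws of the transcript cut off after $m$ answers. By the chain rule, $\KL(\Pr_0'\|\Pr_*')\le6\,\E_0[\min(1,N^2/m^2)]$.

The event $\mathcal E=\{N>m\}$ is determined by the shortened transcript, and outside $\mathcal E$ the two transcripts agree. Full transcripts in $\mathcal E$ contribute at most $\Pr_0(\mathcal E)+\Pr_*(\mathcal E)$ to $\TD(\Pr_0,\Pr_*)$. Applying $x+y\le\frac{(x-y)^2}{x+y}+4x$ to each shortened transcript in $\mathcal E$ gives
\[
\TD(\Pr_0,\Pr_*)\le\TD(\Pr_0',\Pr_*')+4\,\Pr_0[N>m].
\]
Lemma~\ref{lem:td} completes the proof.
\end{proof}

The next lemma is the source of the logarithm: the information about all $J$ scales together obeys the bound that one expects for a single scale.

\begin{lemma}\label{lem:block}
Consider a procedure that makes a random number $N$ of queries inside one block. Let $\Pr_j$ be the law of its transcript when the block has type $j$. Then
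\[
\sum_{j=1}^J\KL(\Pr_0\|\Pr_j)\le\frac{64\,\E_0[N]}{n'\sqrt k}.
\]
\end{lemma}
\begin{proof}
Let $N_s$ count the queries to $s$. Let $\Pr_{s,j}$ be the law of the transcript when $s$ has defect $\gamma_j$ and all other prefixes have defect $0$. Since prefixes are independent given the type, the probability of a transcript is a product with one factor per prefix. Thus, on the support of $\Pr_0$,
\[
\frac{\Pr_j}{\Pr_0}=\prod_s\Bigl(1-\rho_j+\rho_j\frac{\Pr_{s,j}}{\Pr_0}\Bigr).
\]
Take logarithms and expectations, and apply Lemma~\ref{lem:td}:
\[
\KL(\Pr_0\|\Pr_j)=\sum_s\KL\bigl(\Pr_0\,\|\,(1-\rho_j)\Pr_0+\rho_j\Pr_{s,j}\bigr)\le\rho_j\sum_s\TD(\Pr_0,\Pr_{s,j}).
\]
Lemma~\ref{lem:prefix} applies to each term, because the other prefixes can be simulated with internal randomness. Substituting the value of $\rho_j$,
\[
\KL(\Pr_0\|\Pr_j)\le\frac{16}{n'\sqrt k}\sum_s\E_0\Bigl[\min\Bigl(m_j,\frac{N_s^2}{m_j}\Bigr)\Bigr].
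\]
Since $m_{j+1}=2m_j$, splitting the sum over $j$ into two geometric series gives $\sum_j\min(m_j,N_s^2/m_j)\le4N_s$. The claim follows from $\sum_sN_s=N$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $K\ge128$, $n\ge16$, $\eps\le\frac1{32}$, $\delta\le\frac1{10}$, and $K^{n/6}\ge\frac1{\eps^2}\log\frac4\delta$. Any algorithm that solves Problem~\ref{prob:tv} with exact scored samplers makes $\Omega(\frac{n\sqrt K\log\min(n,K)}{\eps^2}\log\frac1\delta)$ queries.
\end{theorem}
\begin{proof}
Suppose an algorithm makes at most $B$ queries. To remove prefixes of probability zero, run it on the instance in which every conditional is mixed with $\Unif(\Sigma)$ with weight $\xi>0$. This changes the distance by at most $2n\xi$. Except with probability $B\xi$, every answer is a sample from the unmixed conditional, with a score known in advance. For small $\xi$ we obtain a procedure with $B$ queries that estimates the unmixed distance within $\frac54\eps$, with probability at least $1-\frac32\delta$.

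Set $p_0=\frac12$ and $p_1=\frac12+8\eps$, and let $\mathbb Q_0,\mathbb Q_1$ be the laws of the transcript under $\mathcal D_{p_0},\mathcal D_{p_1}$. There are at least $K^{n/6}$ blocks. By Hoeffding's inequality, $\TV(\pi,\mu)$ is within $\eps$ of its mean except with probability $\frac\delta2$. The two means in~\eqref{eq:tv-mean} differ by more than $5\eps$. Hence thresholding the estimate distinguishes $\mathbb Q_0$ from $\mathbb Q_1$, with both error probabilities at most $2\delta$. By the Bretagnolle--Huber inequality, these error probabilities sum to at least $\frac12\exp(-\KL(\mathbb Q_0\|\mathbb Q_1))$, so
\begin{equation}\label{eq:bh}
\KL(\mathbb Q_0\|\mathbb Q_1)\ge\log\frac1{8\delta}=\Omega\Bigl(\log\frac1\delta\Bigr).
\end{equation}

We now bound this divergence from above. All remaining expectations are under $\mathcal D_{p_0}$. Let $\mathbb Q^{u,0},\mathbb Q^{u,1}$ be the laws of the transcript under $\mathcal D_{p_0}$ given $X_u=0$ and $X_u=1$, and define the function of the transcript
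\[
\Gamma_u:=\frac{\mathbb Q^{u,1}-\mathbb Q^{u,0}}{\mathbb Q^{u,1}+\mathbb Q^{u,0}}\in[-1,1].
\]
Then $\E[\Gamma_u]=0$ and $\E[\Gamma_u^2]=\frac12\TD(\mathbb Q^{u,0},\mathbb Q^{u,1})$. The probability of a transcript is a product over blocks, and each factor is affine in $p$. This gives $\mathbb Q_1/\mathbb Q_0=\prod_u(1+16\eps\Gamma_u)$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$,
\[
\KL(\mathbb Q_0\|\mathbb Q_1)\le256\eps^2\sum_u\E[\Gamma_u^2].
\]
Let $N_u$ count the queries in block $u$, and treat the other blocks as internal randomness. The law $\mathbb Q^{u,1}$ is an average over the $J$ nonzero types. By convexity of $\TD$ and Lemmas~\ref{lem:td} and~\ref{lem:block},
\[
\E[\Gamma_u^2]\le\frac{64\,\E[N_u\mid X_u=0]}{Jn'\sqrt k}\le\frac{128\,\E[N_u]}{Jn'\sqrt k}.
\]
Hence $\KL(\mathbb Q_0\|\mathbb Q_1)=O(\frac{\eps^2B}{Jn'\sqrt k})$. Comparing with~\eqref{eq:bh} proves the theorem, because $k>\frac K8$ and $J=\Omega(\log\min(n,K))$.
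\end{proof}

\begin{remark}[Top-$k$ lists do not help]
Choose $k$ with $3k\le K$ instead, and add $k$ fixed tokens to the alphabet. At every prefix inside a block, give each of them probability $\frac2{3k}$ under both models, and scale the original conditional by $\frac13$. The $k$ most likely tokens and their probabilities are now known in advance, and a query can be simulated with at most one sample from $\Unif(P)$ or $\Unif(Q)$. In~\eqref{eq:tv-mean}, $\alpha$ becomes $1-(1-\frac1{3n'})^{n'}>\frac14$. Up to constants, Theorem~\ref{thm:lower} therefore holds even if each answer includes the top $k=\Omega(K)$ log-probabilities.
\end{remark}

\section{TV Estimation via Noisy Scored Samples}\label{sec:noisy}

Throughout this section, $\sigma>0$ and $\tau^2:=\min(1,n\sigma^2)$. Section~\ref{ssec:noisy-upper} corrects the estimator $Y$ for noise, and Section~\ref{ssec:noisy-lower} proves the lower bounds behind the two jumps.

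\subsection{Estimator construction}\label{ssec:noisy-upper}

Assume $n\sigma^2\le1$. By~\eqref{eq:traj}, $\E[Y]=1-\E[\TV(\hpi,\hmu)]$. The triangle inequality, the bound $\TV\le\frac12\sqrt{\chi^2}$, and Lemma~\ref{lem:chi} give
\begin{equation}\label{eq:first-bias}
\Bigl|\E[Y]-\sum_x\omega(x)\Bigr|\le\sqrt2\,\tau .
\end{equation}
We reduce this bias to $O(\tau^2)$ by rescoring a small fraction of the trajectories. For $x$ with $\omega(x)>0$, define
\[
L(x):=\log\frac{\pi(x)}{\mu(x)},\qquad A_\pi:=\frac{\hpi(x)}{\pi(x)},\qquad A_\mu:=\frac{\hmu(x)}{\mu(x)},\qquad V(x):=\Var[A_\pi]+\Var[A_\mu].
\]
By~\eqref{eq:traj}, concavity of the minimum, and Lemma~\ref{lem:chi},
\begin{equation}\label{eq:dominate}
\E[Y\,\ind(X=x)]\le\omega(x),\qquad\sum_x\omega(x)V(x)\le4\tau^2 .
\end{equation}
A \emph{pass} over $x$ queries each oracle at each prefix of $x$ until it returns the next token of $x$. Its output $\widetilde L$ is the sum of the $n$ log-ratios of the scores so obtained.

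\begin{lemma}\label{lem:pass}
A pass over $x$ satisfies $|\E[\widetilde L]-L(x)|\le V(x)$ and $\E[(\widetilde L-L(x))^2]\le V(x)$. Its expected cost $c(x)$ satisfies $\sum_x\omega(x)c(x)\le2nK$.
\end{lemma}
\begin{proof}
Given that the oracle returns $a$, the score has the law of $\hp_s(a)$ reweighted by $\hp_s(a)/\pi_s(a)$. Hence $\widetilde L-L(x)$ is a difference of two independent terms, distributed as $\log A$ under the law reweighted by $A$, for $A=A_\pi$ and $A=A_\mu$. Each has mean $\E[A\log A]\in[0,\Var[A]]$. Each has second moment $\E[A\log^2A]\le\Var[A]$, because $A\log^2A\le(A-1)^2$. Since both means are nonnegative, the two error bounds follow.

The expected wait for $a$ is $1/\pi_s(a)$, whose average over $a\sim\pi_s$ is at most $K$. The same holds for $\mu$, and $\omega\le\pi,\mu$.
\end{proof}

Given a trajectory with $Y>0$, let $L_\ell$ for $\ell\ge1$ be the average of $2^\ell$ fresh passes over $X$. Define
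\[
F(l):=\min\bigl(2,\,e^{(|L_0|-|l|)/2}\bigr),\qquad\Delta_\ell:=F(L_\ell)-F(L_{\ell-1}).
\]
The function $F$ is $1$-Lipschitz, and $F(L_0)=1$. Up to the clipping at $2$, multiplying $Y$ by $F(l)$ replaces $L_0$ with $l$ in its definition. Let $\Lambda:=\lceil2\log_2\frac8\eps\rceil$ and $\zeta_\ell:=\Lambda\tau^22^{-\ell}$. Conditionally on the trajectory, draw independent $N_\ell\sim\Poi(\zeta_\ell Y)$ and independent copies $\Delta_{\ell,i}$ of $\Delta_\ell$, and output
\[
Z:=Y+\sum_{\ell=1}^\Lambda\frac1{\zeta_\ell}\sum_{i=1}^{N_\ell}\Delta_{\ell,i}.
\]
The number of corrections is proportional to $Y$ so that both their variance and their cost are controlled by~\eqref{eq:dominate}.

\begin{lemma}\label{lem:mlmc}
We have $\Var[Z]=O(1)$ and $|\E[Z]-\sum_x\omega(x)|\le12\tau^2+\frac\eps4$. The passes use at most $4\Lambda^2\tau^2nK$ queries in expectation.
\end{lemma}
\begin{proof}
One copy of $\Delta_\ell$ uses at most $2^{\ell+1}$ passes. By~\eqref{eq:dominate} and Lemma~\ref{lem:pass}, the expected cost is at most $\sum_\ell\zeta_\ell2^{\ell+1}\cdot2nK=4\Lambda^2\tau^2nK$.

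We claim that $\E[Y\Delta_\ell^2]\le48\tau^22^{-\ell}$. For $\ell\ge2$, the variables $L_\ell$ and $L_{\ell-1}$ have the same conditional mean, so $\E[Y\Delta_\ell^2]\le3\cdot2^{-\ell}\,\E[YV(X)]\le12\tau^22^{-\ell}$. For $\ell=1$, we have $\E[Y(L_1-L(X))^2]\le4\tau^2$. Also, by~\eqref{eq:traj}, the inequality $A\log^2A\le(A-1)^2$, and Lemma~\ref{lem:chi},
\[
\E[Y(L_0-L(X))^2]\le2\sum_x\Bigl(\pi(x)\E[A_\pi\log^2A_\pi]+\mu(x)\E[A_\mu\log^2A_\mu]\Bigr)\le8\tau^2 .
\]
Hence $\E[Y\Delta_1^2]\le24\tau^2$, which proves the claim. Given the trajectory, the mean of $Z$ telescopes to that of $YF(L_\Lambda)\in[0,2Y]$. The variance formula for compound Poisson sums then gives
\[
\Var[Z]\le4\E[Y^2]+\sum_\ell\frac{\E[Y\Delta_\ell^2]}{\zeta_\ell}\le4e^2+48 .
\]

It remains to bound the bias. By Lemma~\ref{lem:pass}, \eqref{eq:dominate}, and Cauchy--Schwarz,
\[
\bigl|\E[Z]-\E[YF(L(X))]\bigr|\le\sum_x\omega(x)\Bigl(V(x)+\sqrt{2^{-\Lambda}V(x)}\Bigr)\le4\tau^2+\frac\eps4 .
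\]
By~\eqref{eq:traj},
\[
\E[YF(L(X))]=\sum_{x:\,\omega(x)>0}\E\min\Bigl(2\hpi(x),\,2\hmu(x),\,\omega(x)\sqrt{A_\pi A_\mu}\Bigr).
\]
Each summand is at most $\omega(x)$. For a lower bound, we use that for $a,b\ge0$,
\[
\min\bigl(2a,2b,\sqrt{ab}\bigr)\ge\frac{a+b}2-(\sqrt a-\sqrt b)^2\ge\frac{a+b}2-2(a-1)^2-2(b-1)^2 .
\]
Indeed, $\sqrt{ab}$ exceeds the middle expression by $\frac12(\sqrt a-\sqrt b)^2$, and $2a$ exceeds it by $\frac a2+\frac12(2\sqrt a-\sqrt b)^2$. The case of $2b$ is symmetric, and the second inequality uses $|\sqrt a-1|\le|a-1|$. So each summand is at least $\omega(x)(1-2V(x))$. By~\eqref{eq:dominate}, the sum is within $8\tau^2$ of $\sum_x\omega(x)$.
\end{proof}

\begin{theorem}\label{thm:noisy-upper}
If $n\sigma^2\le\frac{\eps^2}9$, then Problem~\ref{prob:tv} can be solved with $O(\frac{n\sqrt K\log n}{\eps^2}\log\frac1\delta)$ queries. If $n\sigma^2\le\frac\eps{48}$, then it can be solved with
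\[
O\left(\frac{n\sqrt K\log n+n^2\sigma^2K\log^2\frac1\eps}{\eps^2}\,\log\frac1\delta\right)\ \text{queries.}
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:mom}. In the first case use $Y$, with Proposition~\ref{prop:traj} and~\eqref{eq:first-bias}. In the second case use $Z$, with Proposition~\ref{prop:traj} and Lemma~\ref{lem:mlmc}.
\end{proof}

\subsection{Lower bound}\label{ssec:noisy-lower}

We now show that both noise thresholds in Theorem~\ref{thm:noisy-upper} belong to the problem and are not artifacts of our estimator. We reduce from estimating the average absolute bias of a collection of coins, and we use the following consequence of Bernstein's theorem on polynomial approximation of $|t|$.

\begin{proposition}[{\cite[Lemma 1 and the discussion after it]{CL11}}]\label{prop:cl}
For every integer $d\ge1$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $2d$ and which satisfy $\int|t|\,\mathrm d\nu_1-\int|t|\,\mathrm d\nu_0\ge\frac{c_1}d$.
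\end{proposition}

For $\theta\in[-1,1]^M$, a \emph{toss} is a pair $(i,\xi)$, where $i$ is uniform on $[M]$ and $\xi\in\{\pm1\}$ has conditional mean $\theta_i$. The next lemma is a standard moment-matching argument, which we include to track the dependence on $d$.

\begin{lemma}\label{lem:coins}
Let $d\ge2$, $M\ge Cd^2$, and $b\in(0,\frac12]$. Estimating $\frac1M\sum_i|\theta_i|$ within $\frac{c_0b}d$, with probability $\frac45$ for all $\theta\in[-b,b]^M$, requires $\Omega(dM^{1-1/d}/b^2)$ tosses.
\end{lemma}
\begin{proof}
Let $c_0=\frac{c_1}5$ and $r=\frac{dM^{-1/d}}{5eb^2}$, and suppose that $\frac{Mr}2$ tosses suffice. Draw the values $\theta_i/b$ independently, all from $\nu_0$ or all from $\nu_1$, and observe $\Poi(Mr)$ tosses. For large $C$, Chebyshev's inequality shows that each of the following holds with probability at least $0.99$: there are at least $\frac{Mr}2$ tosses, and $\frac1M\sum_i|\theta_i|$ is within $\frac{c_0b}d$ of its mean. The estimator therefore identifies the prior with probability at least $0.78$.

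Given $\theta$, the counts $N_i^\pm\sim\Poi(\frac r2(1\pm\theta_i))$ are independent and sufficient. For one coin with bias $t$, the likelihood ratio against bias $0$ is $\Psi_t=(1+t)^{N^+}(1-t)^{N^-}$, and under bias $0$ we have $\E[\Psi_t\Psi_{t'}]=e^{rtt'}$. Let $\overline\Psi_0,\overline\Psi_1$ be the averages of $\Psi_t$ under the two priors. Expanding the exponential and using $l!\ge(l/e)^l$,
\[
\E[(\overline\Psi_1-\overline\Psi_0)^2]=\sum_{l>2d}\frac{(rb^2)^l}{l!}\Bigl(\int t^l\,\mathrm d(\nu_1-\nu_0)\Bigr)^2\le4\sum_{l>2d}\Bigl(\frac{M^{-1/d}}{10}\Bigr)^l\le\frac4{10^4M^2}.
\]
So the two laws of one coin's counts are within TV distance $\frac1{100M}$, and the laws of all the counts are within $\frac1{100}$. This contradicts a success probability of $0.78$.
\end{proof}

\textbf{Hard instance construction.} We use the rare-escape embedding of~\cite{PTXZ26}. Let $M=\lfloor\frac{K-1}2\rfloor$ and $\Sigma=\{0\}\cup([M]\times\{\pm1\})$. For a parameter $\kappa\in(0,1]$, at each all-zero prefix $s$ set
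\[
\pi_s(0)=\mu_s(0)=1-\frac1n,\qquad\pi_s(i,\pm1)=\frac{1\pm\kappa\theta_i}{2Mn},\qquad\mu_s(i,\pm1)=\frac1{2Mn}.
\]
After the first nonzero token, both models emit only zeros. Summing over the position of that token,
\begin{equation}\label{eq:escape}
\TV(\pi,\mu)=\frac{\alpha_n\kappa}2\cdot\frac1M\sum_i|\theta_i|,\qquad\alpha_n:=1-\Bigl(1-\frac1n\Bigr)^n\ge\frac12 .
\end{equation}
The model $\mu$ is known, and its oracle is exact. We give two noisy oracles for $\pi$. In both, $\hp_s(0)=1-\frac1n$ at every all-zero prefix.

\textbf{Jitter noise.} Take $\kappa=\tau$. Draw independent signs $\xi_i$ with means $\theta_i$, and let $\hp_s(i,\pm1)=\frac{1\pm\tau\xi_i}{2Mn}$. This is unbiased, and
\[
\E[\chi^2(\hp_s\|\pi_s)]=\frac{\tau^2}{Mn}\sum_i\frac{1-\theta_i^2}{1-\tau^2\theta_i^2}\le\frac{\tau^2}n\le\sigma^2 .
\]
Each pair of tokens has total mass $\frac1{Mn}$ regardless of the signs. Thus a nonzero answer, including its score, can be simulated from one toss $(i,\xi_i)$.

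\textbf{Dropout noise.} Take $\kappa=1$, and assume $\tau^2M\ge1$. Let $\ell=\lfloor\tau^2M\rfloor$ and $\lambda=\frac\ell{2M-\ell}\in[\frac{\tau^2}4,\tau^2]$, and assume $|\theta_i|\le\lambda$ for all $i$. Draw a uniform $\ell$-subset $I\subseteq[M]$ and independent signs $\xi_i$ with means $\theta_i/\lambda$. Delete the tokens $(i,-\xi_i)$ for $i\in I$, and give each remaining nonzero token mass $z:=\frac1{(2M-\ell)n}$. The token $(i,\pm1)$ survives with probability
\[
1-\frac\ell M\cdot\frac{1\mp\theta_i/\lambda}2=\frac{2M-\ell}{2M}\,(1\pm\theta_i),
\]
so $\hp_s$ is unbiased. Each nonzero token contributes $z$ times its deletion probability to $\E[\chi^2(\hp_s\|\pi_s)]$, for a total of $z\ell=\frac\lambda n\le\sigma^2$. A nonzero answer is exactly one toss, and its score is always $z$.

\begin{theorem}\label{thm:noisy-lower}
Let $K\ge C$ and $\delta\le\frac1{10}$, and let $d$ be an integer with $2\le d\le\log K$. The following bounds hold for every algorithm that solves Problem~\ref{prob:tv}, even if $\mu$ is known.
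\begin{enumerate}
\item[(a)] If $\tau\ge Cd\eps$, it makes $\Omega\bigl(\frac{n\tau^2K^{1-1/d}}{d\eps^2}\bigr)$ queries.
\item[(b)] If $\tau^2\ge C\max(d\eps,\frac1K)$, it makes $\Omega\bigl(\frac{nK^{1-1/d}}{d\eps^2}\bigr)$ queries.
\end{enumerate}
\end{theorem}
\begin{proof}
Use jitter noise for (a) and dropout noise for (b), with $\theta\in[-b,b]^M$ for $b:=\frac{4d\eps}{c_0\kappa}$. For large $C$ we have $b\le\frac12$, and in case (b) also $\tau^2M\ge1$ and $b\le\lambda$. So the constructions are valid, and the set of zero-probability prefixes does not depend on $\theta$. Since $d\le\log K$ and $K$ is large, $M$ meets the hypothesis of Lemma~\ref{lem:coins}.

A query to $\pi$ at an all-zero prefix consumes one toss with probability $\frac1n$, and other queries consume none. By Markov's inequality, an algorithm with $B$ queries can be simulated with $\frac{10B}n$ tosses, and the simulation succeeds with probability at least $\frac45$. By~\eqref{eq:escape}, its rescaled output estimates $\frac1M\sum_i|\theta_i|$ within $\frac{4\eps}\kappa=\frac{c_0b}d$. Lemma~\ref{lem:coins} gives $B=\Omega(\frac{n\kappa^2K^{1-1/d}}{d\eps^2})$.
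\end{proof}

An exact oracle is valid for every $\sigma$, so Theorem~\ref{thm:lower} applies at all noise levels. Together with Theorem~\ref{thm:noisy-upper} and the case $d=\lfloor\log K\rfloor$ of Theorem~\ref{thm:noisy-lower}, this proves Theorem~\ref{thm:intro-noisy}. Taking $d=3$ in part (a) shows that the $\sqrt K$ dependence is already lost when $\sigma$ exceeds a constant multiple of $\eps/\sqrt n$.

\section{Conclusion}

For a large vocabulary, TV estimation from the probabilities of sampled tokens costs a factor $\Theta(\sqrt K\log n)$ more than estimation from full logits. It is also far more sensitive to inference noise. Full logits keep the complexity at $\tO(\frac n{\eps^2})$ up to $n\sigma^2\approx1$, whereas scored samples lose the square-root dependence on $K$ at $n\sigma^2\approx\eps^2$.

We leave two gaps. When $K=n^{o(1)}$, our bounds for exact scores differ by a factor $\frac{\log n}{\log K}$. When $n\sigma^2\gg\eps$, we do not improve on the $\tO(\frac{n^2K}{\eps^2})$ upper bound of~\cite{PTXZ26}, which ignores the scores.

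\end{document}
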